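\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\van}{\mathrm{van}}
\newcommand{\lst}{\mathrm{list}}
\newcommand{\lin}{\mathrm{lin}}

\title{On the Optimal Broadcast Rate of Index Coding with Fully-Participated Interactions and Any Number of Senders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
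\maketitle

\begin{abstract}
In multi-sender unicast index coding, the messages held by the same set of senders form a single-sender sub-problem. For two senders with fully-participated interactions, the optimal broadcast rate is known to be a function of the optimal rates of the sub-problems. This paper proves the corresponding statement for every number of senders, every placement of the messages, and every interaction digraph, when the receivers decode with vanishing error, or with zero error and lists of bounded size. The entire rate region equals that of a problem with one message per sub-problem. The same holds for linear codes, in terms of the linear rates of the sub-problems. For zero error with unique decoding, an exact reduction to one single-sender problem is given for a class of nested placements, under a condition on the private messages. It covers any number of senders with private and common messages and fully-participated interactions. It also covers every two-sender problem in which one private sub-digraph is acyclic or interacts as a single block, with all the other interactions arbitrary. Zero-error unique decoding for general placements remains open, and a rank bound identifies an obstruction to settling it by the same method. Finally, non-interacting sub-problems that are each spread over $N$ senders can be cheaper to serve jointly than separately, by a factor of $N^{1-o(1)}$.
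\end{abstract}

\section{Introduction}

In the index coding problem of Birk and Kol \cite{BK}, a sender broadcasts to receivers that each demand one message and already know some of the others. Coding across the messages shortens the broadcast. In caching and storage networks, no single node may hold all the messages. This leads to the multi-sender problem of Ong et al. \cite{OHL}, in which each sender encodes only what it holds. Inner and outer bounds for it were developed in \cite{LOJ,LSAK}. Much more is known about one sender than about several, so a basic question is when the multi-sender problem reduces to single-sender problems.

Thapa et al. \cite{TOJL} divided a two-sender problem into three sub-problems, according to whether a message is held by the first sender, the second, or both. An interaction from one sub-problem to another is \emph{fully-participated} if every receiver of the former knows every message of the latter. There are $64$ interaction digraphs. Arunachala, Aggarwal, and Rajan \cite{AAR} completed their analysis: with fully-participated interactions, the optimal broadcast rate is always an explicit function of the three single-sender rates. They left open the cases of more senders and of partially-participated interactions. Their companion paper \cite{AARlin} treats linear codes, and covers more than two senders for certain interaction digraphs, including the acyclic ones. These works proceed case by case. With three senders there are already seven sub-problems and $2^{42}$ interaction digraphs.

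For one sender, Arbabjolfaei and Kim \cite{AK} proved a general decomposition theorem for generalized lexicographic products, building on \cite{BKL,TSG}. Their converse feeds random codewords into a given code. This yields a code with vanishing error, which one sender can turn into a zero-error code at no cost in rate \cite{LE}. That last step uses a sender who knows all the messages, and it is not available here (see \cite{LSAK}).

In this paper, we first prove a decomposition theorem for an arbitrary number of senders. We borrow the random precoding of \cite{AK}, but apply it to a single use of the code and analyze it through independent sets of confusion graphs. This gives a guarantee for every message tuple with bounded lists, as well as a guarantee with vanishing error. We then give an exact zero-error reduction for nested placements. It expresses the constraint on the senders through additional receivers, and it allows many partially-participated interactions. The results are listed in Table \ref{tab}, with notation from Sections II and V.

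\begin{table}[t]
\centering
\begin{tabular}{|p{2.7cm}|p{2.2cm}|p{2.4cm}|}
\hline
Problem & Criterion & Optimal rate \\ \hline
Any $N$, any placement, fully-participated & vanishing error & $\beta^{\van}(\cH,\cQ;\bb)$ \\ \hline
Same & zero error, bounded lists & $\beta^{\lst}(\cH,\cQ;\bb)$ \\ \hline
Same & zero error, linear codes & $\beta^{\lin}(\cH,\cQ;\bb^{\lin})$ \\ \hline
Nested placement, fully-participated & zero error & $\beta(\cH,\cQ;\bb)$ \\ \hline
Nested placement, block-acyclic private messages & zero error or vanishing error & $\beta(\cD^+)$ \\ \hline
\end{tabular}
\vspace{4pt}
\caption{Summary of the reductions. The vectors $\bb$ and $\bb^{\lin}$ list the optimal rates and the optimal linear rates of the sub-problems. The problem $\cD^+$ has one sender.}
\label{tab}
\end{table}

The contributions are the following.
\begin{itemize}
\item With fully-participated interactions and any number of senders, each sub-problem can be replaced by one message whose length is its optimal rate. This preserves the rate region under vanishing error and under zero-error list decoding. The linear analogue also holds (Theorem \ref{thmmain}).
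\item For nested placements with block-acyclic private messages, the optimal zero-error rate over all codes, linear or not, equals that of an explicit single-sender problem with at most twice as many receivers (Theorem \ref{thmzero}).
\item The zero-error capacity of the channel implicit in the proof of Theorem \ref{thmmain} is governed by the largest acyclic induced sub-digraph, which can be smaller than the broadcast rate (Theorem \ref{thmrank}).
\item If the messages within a sub-problem have different holders, even additivity can fail by a factor of $N^{1-o(1)}$. The factor never exceeds $N$ (Theorem \ref{thmldc}).
\end{itemize}
We do not prove the decomposition for zero-error unique decoding with general placements. For that case we obtain the two bounds of Corollary \ref{corsand}.

Section II formulates the problem, and Section III collects the lemmas on confusion graphs. Section IV proves the decomposition theorem. Section V gives the zero-error reduction. Section VI presents the two limitations, and Section VII concludes the paper.

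\section{Problem Formulation and Definitions}

We write $[n]=\{1,\dots,n\}$, and $\log$ is to base $2$. There are $m$ messages $x_1,\dots,x_m$, each a binary vector. For $A\subseteq[m]$, let $x_A=(x_j)_{j\in A}$. Receiver $j$ demands $x_j$ and knows $x_{\cK_j}$, where $j\notin\cK_j$. The side-information digraph $\cD$ has vertex set $[m]$ and an edge $(j,i)$ whenever $i\in\cK_j$.

There are $N$ senders. Sender $\cS_s$ holds the messages indexed by $\cM_s\subseteq[m]$, and every message has at least one holder. For non-empty $S\subseteq[N]$, let $\cP_S$ index the messages held by exactly the senders in $S$. The tuple $\cP=(\cP_S)_S$ is the \emph{placement}. The messages in $\cP_{\{s\}}$ are \emph{private}, and those in $\cP_{[N]}$ are \emph{common}.

Sender $\cS_s$ broadcasts a codeword of $p_s$ bits which depends only on $x_{\cM_s}$. Each receiver applies a decoder to all the codewords and its side-information. We take decoders to be defined on all inputs of the right length.

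\begin{defn}[Rate regions]
Let $\bw=(w_1,\dots,w_m)$ be positive weights, and let $x_j$ have $\lceil tw_j\rceil$ bits. A non-negative tuple $(r_1,\dots,r_N)$ belongs to $\cR(\cD,\cP;\bw)$ if, for every $\eta>0$ and all large $t$, there is a code with $p_s\le t(r_s+\eta)$ for all $s$ in which all receivers decode correctly for all messages. Three variants are defined in the same way.
\begin{itemize}
\item For $\cR^{\van}$, the messages are independent and uniform, and the probability that some receiver errs tends to $0$ as $t\to\infty$.
\item For $\cR^{\lst}$, each decoder outputs a list of at most $L$ values, which always contains the demanded message. Here $L$ may depend on $\eta$ but not on $t$.
\item For $\cR^{\lin}$, there are no errors and the encoders are linear over $\F$.
\end{itemize}
The minima of $\sum_s r_s$ over these regions are denoted by $\beta$, $\beta^{\van}$, $\beta^{\lst}$, and $\beta^{\lin}$, respectively.
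\end{defn}

We omit $\bw$ if all the weights are $1$, and $\cP$ if there is one sender. Thus $\beta(\cD,\cP)$ is the optimal broadcast rate of \cite{TOJL,AAR}. For a single-sender problem $\cG$, let $t\beta_t(\cG)$ be the optimal zero-error codelength with $t$-bit messages. By subadditivity, $\beta(\cG)=\inf_t\beta_t(\cG)=\lim_t\beta_t(\cG)$, and likewise for linear codes. We use the same notation when several receivers demand the same message.

\begin{defn}[Block]
A non-empty set $U\subseteq[m]$ is a \emph{block} if
\begin{itemize}
\item all the messages in $U$ have the same holders,
\item all the receivers in $U$ have the same side-information outside $U$, and
\item each receiver outside $U$ knows all of $U$ or none of it.
\end{itemize}
\end{defn}

The side-information inside a block is arbitrary, and every singleton is a block. The problem has fully-participated interactions exactly when every non-empty $\cP_S$ is a block.

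\begin{defn}[Quotient problem]
Let $U_1,\dots,U_n$ be a partition of $[m]$ into blocks, and let $\cD_v$ be the sub-digraph induced by $U_v$. The \emph{interaction digraph} $\cH$ has vertex set $[n]$, with an edge $(v,u)$, $v\ne u$, if the receivers in $U_v$ know $U_u$. The \emph{quotient problem} $(\cH,\cQ)$ has side-information digraph $\cH$, and its $v$th message is held by the holders of $U_v$. We put
\[
\bb=(\beta(\cD_v))_{v\in[n]},\qquad \bb^{\lin}=(\beta^{\lin}(\cD_v))_{v\in[n]}.
\]
\end{defn}

Note that $b_v\ge1$. With fully-participated interactions, we may take the blocks to be the non-empty sets $\cP_S$. The quotient problem then has at most $2^N-1$ messages, however large $m$ is.

\section{Confusion Graphs and Their Independent Sets}

Two message tuples are \emph{confusable} at a receiver if they agree on its side-information and differ on its demand. The \emph{confusion graph} $\Gamma_t(\cG)$ has the tuples of $t$-bit messages as vertices, and two tuples are adjacent if they are confusable at some receiver. Receivers that are told an independent set containing the message tuple can all decode. Translates of independent sets are independent. The \emph{density} of $A\subseteq\F^d$ is $|A|/2^d$.

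The next two lemmas are standard (see \cite{AHLSW,Maz}). We include the proofs for the forms used here.

\begin{lem}
\label{lemcover}
Let $\mathcal A$ be a non-empty family of subsets of $\F^d$, each of density at least $\rho>0$. There is a list of $\lceil\rho^{-1}\ln(2^{d+1}|\mathcal A|)\rceil$ vectors such that, for every $A\in\mathcal A$ and $x\in\F^d$, some $c$ in the list satisfies $x+c\in A$.
\end{lem}
\begin{proof}
A uniformly random list of this length $\ell$ fails for a given pair $(A,x)$ with probability at most $e^{-\rho\ell}$. The sum over all pairs is at most $1/2$.
\end{proof}

\begin{lem}
\label{lemind}
Let $\cG$ be a single-sender problem, possibly with several receivers per message. Every independent set of $\Gamma_t(\cG)$ has density at most $2^{-t\beta(\cG)}$. Some independent set has density at least $2^{-t\beta_t(\cG)}$.
\end{lem}
\begin{proof}
If $I$ is independent with density $\rho>0$, then $I^k$ is independent in $\Gamma_{kt}(\cG)$ with density $\rho^k$. Apply Lemma \ref{lemcover} to $\{I^k\}$, and let the sender broadcast the index of a suitable shift. This gives
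\[
kt\beta(\cG)\le k\log(1/\rho)+O(\log k).
\]
Divide by $k$ and let $k\to\infty$. For the second claim, take a largest set of tuples with the same codeword in an optimal code.
\end{proof}

Now fix a partition into blocks and a code for $(\cD,\cP)$ with $t$-bit messages and total length $p=\sum_s p_s$. The \emph{view} of block $v$ consists of all the codewords and the side-information of its receivers outside $U_v$. It takes at most $2^{p+mt}$ values.

For a view $\omega$, let $I_v(\omega)$ be the set of all $y=(y_j)_{j\in U_v}$ with the following property: for every $j\in U_v$, the output of decoder $j$ on $\omega$ and $y_{\cK_j\cap U_v}$ contains $y_j$. If the receivers in $U_v$ succeed, then $x_{U_v}\in I_v(\omega)$ for the actual view $\omega$.

\begin{lem}
\label{lemview}
If every decoder outputs at most $L$ values, then $I_v(\omega)$ has density at most $L^m2^{-tb_v}$, for all $v$ and $\omega$.
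\end{lem}
\begin{proof}
Order each output list. Classify $y\in I_v(\omega)$ by the position of $y_j$ in the list of decoder $j$, for all $j\in U_v$. There are at most $L^m$ classes. Two members of a class that agree on $\cK_j\cap U_v$ give decoder $j$ the same input, and hence have the same $y_j$. So each class is independent in $\Gamma_t(\cD_v)$, and Lemma \ref{lemind} applies.
\end{proof}

\section{Rate Regions for Any Number of Senders}

\begin{thm}
\label{thmmain}
For any $N$, any problem $(\cD,\cP)$, and any partition of its messages into blocks,
\begin{align}
\cR^{\van}(\cD,\cP)&=\cR^{\van}(\cH,\cQ;\bb),\label{eqvan}\\
\cR^{\lst}(\cD,\cP)&=\cR^{\lst}(\cH,\cQ;\bb),\label{eqlist}\\
\cR^{\lin}(\cD,\cP)&=\cR^{\lin}(\cH,\cQ;\bb^{\lin}).\label{eqlin}
\end{align}
Moreover, $\cR(\cH,\cQ;\bb)\subseteq\cR(\cD,\cP)$.
\end{thm}

The converse uses the following conversion, which holds at finite message length.

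\begin{lem}
\label{lemconv}
Consider a code for $(\cD,\cP)$ with $t$-bit messages and total length $p$. Let $g\in[t]$, and give message $v$ of the quotient problem $k_v=\lfloor tb_v\rfloor-g$ bits.

$(i)$ If the code has error probability $\epsilon$, the quotient problem has a code with the same lengths $p_s$ and error probability at most $\epsilon+n2^{-g}$.

$(ii)$ If the code has zero error with list size $L$, and $g\ge2m\log L$, the quotient problem has a zero-error code with the same lengths $p_s$ and list size at most
\[
L'=\lceil 2(p+mt+\log(2n))/g\rceil .
\]
\end{lem}
\begin{proof}
Choose maps $\psi_v:\F^{k_v}\to\F^{t|U_v|}$ whose values are all independent and uniform. Given quotient messages $a_1,\dots,a_n$, the senders put $x_{U_v}=\psi_v(a_v)$ and apply their old encoders. They can do so because $a_v$ and $U_v$ have the same holders. Quotient receiver $v$ can compute the view $\omega_v$ of block $v$. Its candidates are the $a$ with $\psi_v(a)\in I_v(\omega_v)$.

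$(i)$ Over the choice of the maps, $x$ is uniform. So, except with probability $\epsilon$, each $a_v$ is a candidate. For $a\ne a_v$, the value $\psi_v(a)$ is independent of $x$, and hence of $\omega_v$. By Lemma \ref{lemview} with $L=1$, receiver $v$ has a false candidate with probability at most $2^{k_v}2^{-tb_v}\le2^{-g}$. Some choice of the maps therefore has error probability at most $\epsilon+n2^{-g}$.

$(ii)$ Here $a_v$ is always a candidate. Fix $v$ and any view $\omega$. The set $I_v(\omega)$ does not depend on the maps. By Lemma \ref{lemview}, the probability that at least $L'$ arguments of $\psi_v$ are mapped into it is at most
\[
(L^m2^{-g})^{L'}\le2^{-gL'/2}\le\frac{2^{-(p+mt)}}{2n}.
\]
There are at most $n2^{p+mt}$ pairs $(v,\omega)$, so some choice of the maps works for all of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
\emph{From the quotient problem to the original problem.} We concatenate codes as in \cite{BKL,AK}. Encode each block with an optimal single-sender code. Its length is at least $\lceil tb_v\rceil$ and at most $tb_v+o(t)$. Use the first $\lceil tb_v\rceil$ bits as the $v$th quotient message, and let one holder send the remaining bits uncoded.

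Anyone who knows a block can compute its quotient message. Hence the senders can run a code for the quotient problem, and each receiver in $U_v$ can run its $v$th decoder. That receiver obtains the codeword of its block and decodes its demand. A list of codewords gives a list of demands of no larger size.

For vanishing error, add a known offset to each quotient message. Independent uniform offsets make these messages independent and uniform, so some fixed offsets give at most the error probability of the quotient code. For linear codes, use optimal linear block codes and $\bb^{\lin}$. This proves all four inclusions in this direction.

\emph{The converses in (\ref{eqvan}) and (\ref{eqlist}).} Fix $0<\eta<1$, and take codes with $p_s\le t(r_s+\eta)$. Apply Lemma \ref{lemconv} with $g=\lceil\eta t\rceil$. Each quotient message has at most $g+1$ further bits, which one holder sends uncoded. For large $t$, sender $s$ then uses at most $t(r_s+(n+2)\eta)$ bits. In case $(i)$ the error probability tends to $0$. In case $(ii)$ the list size $L'$ is bounded, since $p=O(t)$. As $\eta$ is arbitrary, both converses follow.

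\emph{The converse in (\ref{eqlin}).} For a linear code, the view $\omega_v(x)$ is linear in $x$. The subspace $W_v=\{x_{U_v}:\omega_v(x)=0\}$ is independent in $\Gamma_t(\cD_v)$, because the code has zero error. A linear map with kernel $W_v$ is thus an index code for $\cD_v$. It follows that $W_v$ has codimension at least $k_v=\lceil t\beta^{\lin}(\cD_v)\rceil$.

Choose an injective linear map $\psi_v$ on $\F^{k_v}$ whose image meets $W_v$ only in $0$, and put $x_{U_v}=\psi_v(a_v)$. If two quotient tuples give block $v$ the same view, then $\psi_v(a_v-a'_v)\in W_v$, so $a_v=a'_v$. This is a linear code for the quotient problem with the same lengths.
\end{proof}

\begin{cor}
\label{corsand}
For any partition into blocks and for $\star\in\{\van,\lst\}$,
\[
\beta^{\star}(\cH,\cQ;\bb)\le\beta(\cD,\cP)\le\beta(\cH,\cQ;\bb).
\]
\end{cor}
\begin{proof}
A zero-error code meets both relaxed criteria. Now apply Theorem \ref{thmmain}.
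\end{proof}

Thus, if a zero-error code for a weighted quotient problem meets a vanishing-error converse, it determines the zero-error rate for every choice of blocks with those rates.

\begin{rem}
A small amount of feedback resolves the lists in (\ref{eqlist}). Any $L$ distinct strings are distinguished by at most $L-1$ bit positions. One receiver per block names such positions for its list of block codewords, using $O(\log t)$ bits, and a holder broadcasts these positions and their values. With this feedback, concatenated codes attain every tuple in $\cR(\cD,\cP)$ with zero error and unique decoding.
\end{rem}

The next example shows why Theorem \ref{thmmain} is stated through the quotient problem rather than through a table of formulas.

\begin{exmp}
Let $\cG$ be any digraph on $n\le2^N-2$ vertices. Give its messages $x_1,\dots,x_n$ distinct non-empty proper subsets of $[N]$ as holders. Add common messages $z_1,\dots,z_n$, whose receivers know exactly $x_1,\dots,x_n$. The interactions are fully-participated, and the sub-problems have no edges.

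Let a holder of $x_v$ send $x_v+z_v$, and let any sender encode $(z_1,\dots,z_n)$ with a code for $\cG$. The receiver of $x_v$ learns $z_u$ for each $x_u$ that it knows. It then decodes $z_v$, and hence $x_v$. The other receivers decode directly. The total rate is $n+\beta(\cG)$. Even one sender needs this rate, because rates add under one-way interaction \cite{TSG}.

Explicit formulas for $N$ senders would therefore solve all single-sender problems with $2^N-2$ messages. Moreover, \cite[Theorem 9]{Und} states that no algorithm decides whether $\beta(\cG)<K$, given $\cG$ and an integer $K$. The same then holds for fully-participated problems with edgeless sub-problems, when $N$ is part of the input.
\end{exmp}

\section{Optimal Zero-Error Broadcast Rates for Nested Placements}

\begin{defn}[Nested placement]
Put $Z_s=\cM_s\cap\cM_1$. The placement is \emph{nested} if every message outside $\cM_1$ is private and
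\[
\cM_1=Z_1\supseteq Z_2\supseteq\dots\supseteq Z_N.
\]
Its private messages are \emph{block-acyclic} if, for each $s\ge2$, the set $\cP_{\{s\}}$ can be partitioned into blocks whose interactions with one another form an acyclic digraph.
\end{defn}

Every two-sender placement is nested. So is every placement with only private and common messages. The condition on $\cP_{\{s\}}$ holds if it is a single block. It also holds if $\cP_{\{s\}}$ induces an acyclic sub-digraph, since singletons are blocks. No condition is imposed on the edges within $\cM_1$.

\begin{defn}[Augmented problem]
For a nested placement, $\cD^+$ is the single-sender problem with all the messages and receivers of $\cD$ and the following additional receivers. For each $s\ge2$ and $j\in\cP_{\{s\}}$, the \emph{twin} of $j$ demands $x_j$ and knows the messages in $Z_s\cup(\cK_j\cap\cP_{\{s\}})$.
\end{defn}

\begin{thm}
\label{thmzero}
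For every nested placement,
\[
\beta(\cD,\cP)\ge\beta^{\van}(\cD,\cP)\ge\beta(\cD^+).
\]
If the private messages are block-acyclic, all three rates are equal.
\end{thm}
\begin{proof}
The first inequality is immediate. For the second, take a code with total length $p$ and error probability $\epsilon<1/N$. For each $s\ge2$, fix a value $\xi^s$ of the messages outside $\cM_s$ for which the conditional error probability is at most $\epsilon$.

The twin of $j\in\cP_{\{s\}}$ pretends that the messages outside $\cM_s$ equal $\xi^s$. This does not affect the codeword of $\cS_s$, which it receives. No other sender holds a message of $\cP_{\{s\}}$, so the twin can compute all the other pretended codewords from $x_{Z_s}$ and $\xi^s$. It can also form the pretended side-information of receiver $j$. It then runs decoder $j$.

We obtain a code for $\cD^+$ of length $p$ with error probability at most $N\epsilon$. The correctly decoded tuples with a given broadcast form an independent set of $\Gamma_t(\cD^+)$. One of these sets has density at least $(1-N\epsilon)2^{-p}$. Lemma \ref{lemind} gives
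\[
p\ge t\beta(\cD^+)+\log(1-N\epsilon),
\]
which proves the lower bound. The matching zero-error code is constructed in Appendix A.
\end{proof}

\begin{cor}
\label{corfull}
For any number of senders, a nested placement, and fully-participated interactions,
\[
\beta(\cD,\cP)=\beta(\cH,\cQ;\bb).
\]
In particular, the optimal zero-error rate depends on the sub-problems only through their optimal rates.
\end{cor}
\begin{proof}
For positive integer weights $\bw$, the quotient problem is the same as the problem whose $v$th block is edgeless with $w_v$ messages. Theorem \ref{thmzero} gives $\beta(\cH,\cQ;\bw)=\beta^{\van}(\cH,\cQ;\bw)$. Take $w_v=\lceil Kb_v\rceil$ for a positive integer $K$. Then
\begin{align*}
K\beta(\cH,\cQ;\bb)&\le\beta(\cH,\cQ;\bw)=\beta^{\van}(\cH,\cQ;\bw)\\
&\le K\beta^{\van}(\cH,\cQ;\bb)+n.
\end{align*}
The first inequality follows by padding the messages, and the last by sending surplus bits uncoded. Letting $K\to\infty$ shows that the two bounds in Corollary \ref{corsand} coincide.
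\end{proof}

\begin{cor}
Consider two senders with arbitrary interactions. If deleting $\tau$ vertices makes the sub-digraph on $\cP_{\{2\}}$ acyclic, then
\[
\beta(\cD^+)\le\beta(\cD,\cP)\le\beta(\cD^+)+\tau.
\]
\end{cor}
\begin{proof}
Send the $\tau$ messages uncoded, and apply Theorem \ref{thmzero} to the rest. Deleting messages and their receivers does not increase $\beta(\cD^+)$.
\end{proof}

The block-acyclic condition cannot be dropped, even with two private messages per sender.

\begin{exmp}
\label{exgap}
Let $x_1,x_2$ be private to $\cS_1$, let $y_1,y_2$ be private to $\cS_2$, and let $z_1,z_2$ be common. In the form (demand $|$ side-information), the receivers are
\begin{gather*}
(x_1|x_2,z_1),\quad(y_1|y_2,z_2),\quad(z_1|x_1,y_1),\\
(x_2|x_1,z_1),\quad(y_2|y_1,z_2),\quad(z_2|x_2,y_2).
\end{gather*}
The transmissions $x_1+x_2+z_1$, $y_1+y_2+z_2$, and $x_2+y_1$ show that $\beta(\cD^+)\le3$. We show that $\beta(\cD,\cP)\ge10/3$.

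Take a zero-error two-sender code and uniform messages. Let $h$ denote entropy conditioned on both codewords, divided by $t$. Write $z=(z_1,z_2)$, and put
\[
a=h(x_1|z)=h(x_2|z),\qquad b=h(y_1|z)=h(y_2|z).
\]
Given $z$ and the codewords, $(x_1,x_2)$ and $(y_1,y_2)$ are independent. So the value $T$ of $h$ on all six messages satisfies $T=h(z)+a+b\le2+a+b$. The decoding conditions also give
\begin{gather*}
2\ge h(x_1,y_1)=h(x_1,x_2,z_1,y_1)\ge h(x_2,z_1)+b,\\
T=h(x_2,z_1,y_2)\le h(x_2,z_1)+1.
\end{gather*}
Thus $T\le3-b$, and by symmetry $T\le3-a$. Adding the three bounds gives $T\le8/3$. The rate is at least $6-T\ge10/3$.
\end{exmp}

\section{Two Limitations of the Decomposition}

\subsection{Unique decoding for general placements}

Lemma \ref{lemconv} would give unique decoding for every zero-error code if the image of $\psi_v$ met each independent set at most once, that is, if it were a clique of the confusion graph. We show that cliques are too small in general, even over many uses of the code. Let $\mu(\cG)$ be the largest size of a vertex set that induces an acyclic sub-digraph of $\cG$.

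\begin{thm}
\label{thmrank}
Let $\cG$ have $m$ vertices. Suppose that any two distinct members of $A\subseteq(\F^{mt})^k$ are adjacent in $\Gamma_t(\cG)$ in at least one of their $k$ components. Then
\[
\log|A|\le k\,(t\mu(\cG)+m).
\]
There is such a set with $\log|A|=kt\mu(\cG)$.
\end{thm}
\begin{proof}
We use the rank method of Haemers \cite{Hae}. For message tuples $x,y$, let $\Delta=\{j:x_j\ne y_j\}$. Define a real matrix by
\[
M(x,y)=\sum_{U\subseteq\Delta,\ U\text{ acyclic}}(-1)^{|U|}.
\]
Then $M(x,x)=1$. If $x,y$ are confusable at $j$, then $j\in\Delta$ and $j$ has no out-neighbor in $\Delta$. Adding or removing $j$ pairs the acyclic subsets of $\Delta$ with opposite signs, so $M(x,y)=0$.

The matrix $M$ is a signed sum, over the acyclic sets $U$, of the indicators of $U\subseteq\Delta$. Each indicator depends on $x$ only through $x_U$, and so has rank at most $2^{t|U|}$. Hence $M$ has rank at most $2^{m+t\mu(\cG)}$. The restriction of $M^{\otimes k}$ to $A\times A$ is the identity matrix, which gives the upper bound.

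For the last claim, fix a largest acyclic set $U$, and set all the messages outside $U$ to zero in each component. Every non-empty subset of $U$ contains a vertex with no out-neighbor in that subset.
\end{proof}

\begin{rem}
Consider the channel that takes a message tuple and shows all the receivers an arbitrary independent set containing it. One use of this channel serves $\cG$ without error. By Theorem \ref{thmrank}, its zero-error capacity is at most $t\mu(\cG)+m$ bits. For the bidirected five-cycle, $\mu=2$ and $\beta=5/2$ \cite{BKL2}. So the ability to serve a block does not imply the ability to carry $t\beta$ bits without error. This is an instance of the failure of zero-error source-channel separation studied in \cite{NTR}. It does not disprove equality in the upper bound of Corollary \ref{corsand}, but a proof of that equality must use more than the independence of the sets $I_v(\omega)$.
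\end{rem}

\subsection{Sub-problems spread over the senders}

With one sender, the rates of non-interacting sub-problems add \cite{TSG}. With many senders this fails by almost the largest possible factor, once the messages of a sub-problem may have different holders.

\begin{thm}
\label{thmldc}
Let $(\cD,\cP)$ be the disjoint union of problems $(\cG_j,\cP^j)$ on the same $N$ senders, with no side-information between different problems. Then
\[
\sum_j\beta(\cG_j,\cP^j)\le N\beta(\cD,\cP).
\]
For infinitely many $N$, there are such problems, with every $\cG_j$ a complete digraph, for which
\[
\sum_j\beta(\cG_j,\cP^j)\ge N^{1-o(1)}\beta(\cD,\cP).
\]
\end{thm}
\begin{proof}
Assign each message of $\cG_j$ to one holder, and let each sender serve the sub-digraph assigned to it. This gives $\beta(\cG_j,\cP^j)\le N\beta(\cG_j)$. Since $\sum_j\beta(\cG_j)=\beta(\cD)\le\beta(\cD,\cP)$, the first claim follows. See Appendix B for the second.
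\end{proof}

\section{Conclusion and Future Work}

With fully-participated interactions, the rates of the single-sender sub-problems determine the rate region for any number of senders, under vanishing error and under zero-error decoding with bounded lists. The linear rates likewise determine the linear region. For nested placements, the sub-problem rates also determine the optimal zero-error rate with unique decoding. The reduction to one sender behind this result extends to partially-participated interactions when the private messages are block-acyclic.

It remains open whether $\beta(\cD,\cP)=\beta(\cH,\cQ;\bb)$ for all placements. By Corollary \ref{corsand}, a counterexample requires a quotient problem in which bounded lists strictly reduce the zero-error rate. Two-sender problems such as Example \ref{exgap}, where neither set of private messages is block-acyclic, also remain to be characterized.

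\appendices

\section{Proof of Achievability in Theorem \ref{thmzero}}

Let $U_1,\dots,U_n$ be the given blocks of $\cP_{\{2\}},\dots,\cP_{\{N\}}$. They partition $[m]\setminus\cM_1$. We may assume $n\ge1$, since otherwise $\cS_1$ holds everything. Let $\cD_v$ be the sub-digraph on $U_v$, let $b_v=\beta(\cD_v)$, and let $s(v)$ be the holder of $U_v$. Throughout, $t$ is large.

\underline{Contracting the blocks}: By Lemma \ref{lemind}, $\Gamma_t(\cD^+)$ has an independent set $I$ of density $\rho\ge2^{-t\beta_t(\cD^+)}$. Let $A_v$ index the side-information of the receivers in $U_v$ outside $U_v$. The corresponding set for their twins is
\[
B_v=Z_{s(v)}\cup(A_v\cap\cP_{\{s(v)\}}).
\]
For $x\in I$ and $A\in\{A_v,B_v\}$, the set
\[
\{x'_{U_v}:x'\in I,\ x'_A=x_A\}
\]
is independent in $\Gamma_t(\cD_v)$. Otherwise two members of $I$ would be confusable at a receiver in $U_v$ or at its twin. Let $F_v(x)$ be the union of these two sets. By Lemma \ref{lemind}, its density is at most $2^{1-tb_v}$.

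Put $k_v=\lfloor tb_v\rfloor-\lceil\log(4n)\rceil$. Choose maps $\psi_v:\F^{k_v}\to\F^{t|U_v|}$ with independent uniform values. For a value $u$ of $x_{\cM_1}$ and $a=(a_1,\dots,a_n)$, write
\[
x(u,a)=(u,\psi_1(a_1),\dots,\psi_n(a_n)).
\]
Let $J$ be the set of pairs $(u,a)$ such that $x(u,a)\in I$ and
\begin{equation}
\psi_v(a')\notin F_v(x(u,a))\quad\text{for all $v$ and all $a'\ne a_v$}.
\label{eqiso}
\end{equation}
For uniform $(u,a)$, the tuple $x(u,a)$ is uniform, so it lies in $I$ with probability $\rho$. Given $(u,a)$ and this tuple, the other values of the maps are still uniform. Hence (\ref{eqiso}) fails with conditional probability at most $\sum_v2^{k_v+1-tb_v}\le1/2$. Fix maps for which $J$ has density at least $\rho/2$.

Let $\cD'$ be obtained from $\cD$ by contracting each $U_v$ to a single $k_v$-bit message $a_v$. The set $J$ has two properties.

$(a)$ It is independent in the confusion graph of $\cD'$. For a receiver in $\cM_1$, this follows from the independence of $I$. For the receiver of $a_v$, it follows from (\ref{eqiso}) with the set $A_v$.

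$(b)$ There are functions $f_v$ with $a_v=f_v(u_{Z_{s(v)}})$ for all $(u,a)\in J$. To see this, order the blocks of $\cP_{\{s\}}$ so that the receivers in each block know only earlier blocks of $\cP_{\{s\}}$. Take two members of $J$ that agree on $Z_s$ and on the blocks before $U_v$. Their images agree on $B_v$, so by (\ref{eqiso}) they have the same $a_v$. The claim follows by induction.

\underline{Choosing shifts in layers}: Let $T_1$ be the projection of $J$ on $\cM_1=Z_1$. By $(b)$, $|T_1|=|J|$. Put $Z_{N+1}=\emptyset$.

Suppose that a non-empty set $T_i$ of values of $x_{Z_i}$ has been defined. Group its members by their restriction to $Z_{i+1}$. The group sizes fall into at most $mt+1$ ranges $[2^e,2^{e+1})$. Choose the range whose groups contain the most members in total. Let $\sigma_i$ be its lower endpoint, and let $T_{i+1}$ be the set of restrictions belonging to these groups. Each member of $T_{i+1}$ has at least $\sigma_i$ extensions in $T_i$, and
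\[
|T_{i+1}|\,\sigma_i\ge\frac{|T_i|}{2(mt+1)}.
\]
Since $|T_{N+1}|=1$, we obtain
\begin{equation}
\sum_{i=1}^N\log\sigma_i\ge\log|J|-O(\log t).
\label{eqsigma}
\end{equation}

For each $i$, apply Lemma \ref{lemcover} to the family of extension sets of the members of $T_{i+1}$. These are subsets of $\F^{t|Z_i\setminus Z_{i+1}|}$. We get one public list $C_i$ of shifts for the whole family, with
\begin{equation}
\log|C_i|\le t|Z_i\setminus Z_{i+1}|-\log\sigma_i+O(\log t).
\label{eqshift}
\end{equation}

\underline{The code for $\cD'$}: Let $(u,a)$ be any message tuple. For $i=N,N-1,\dots,1$ in turn, add to the messages in $Z_i\setminus Z_{i+1}$ the first $c_i\in C_i$ that puts the shifted messages on $Z_i$ into $T_i$. Such a $c_i$ exists because the shifted messages on $Z_{i+1}$ already lie in $T_{i+1}$. Write $u+c\in T_1$ for the final result.

The shifts $c_N,\dots,c_s$ depend only on $u_{Z_s}$. So $\cS_s$ can compute $(u+c)_{Z_s}$ without hearing any other sender. Sender $\cS_1$ broadcasts the indices of $c_1,\dots,c_N$. For each $v$, sender $\cS_{s(v)}$ broadcasts
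\[
d_v=a_v+f_v\big((u+c)_{Z_{s(v)}}\big).
\]
By $(b)$, $(u+c,a+d)\in J$. Every receiver knows $(c,d)$, and hence a translate of $J$ that contains the message tuple. By $(a)$, all the receivers of $\cD'$ decode correctly. By (\ref{eqsigma}) and (\ref{eqshift}), the total length is at most
\begin{align*}
&t|\cM_1|+\sum_vk_v-\log|J|+O(\log t)\\
&\qquad\le\log(2/\rho)+O(\log t)\le t\beta_t(\cD^+)+O(\log t).
\end{align*}

\underline{Restoring the blocks}: Encode $x_{U_v}$ with an optimal code for $\cD_v$, and let $a_v$ be the first $k_v$ bits of the codeword. Its holder sends the other $t\beta_t(\cD_v)-k_v=o(t)$ bits uncoded. A receiver that knows $U_v$ can compute $a_v$, so every receiver can use the code for $\cD'$. The receivers in $U_v$ recover the codeword of their block, and then their demands. This is a zero-error code for $(\cD,\cP)$ of length at most $t\beta(\cD^+)+o(t)$. \hfill$\square$

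\section{Proof of the Lower Bound in Theorem \ref{thmldc}}

We use the following result of Kopparty, Meir, Ron-Zewi, and Saraf \cite[Theorem 1.1]{KMRS}. There is $\delta>0$ such that, for infinitely many $N$, some linear code $C\subseteq\F^N$ of dimension $k\ge N/2$ is locally correctable with $q=N^{o(1)}$ queries. This means that a randomized algorithm, given $j$ and a word within distance $\delta N$ of $c\in C$, reads at most $q$ positions and outputs $c_j$ with probability at least $2/3$.

After permuting coordinates, $C$ has a basis $g^1,\dots,g^k$ whose restriction to the first $k$ positions is the identity matrix.

\underline{Disjoint recovery sets}: This step follows the argument of Katz and Trevisan \cite{KT}. Fix $j\in[k]$ and $T\subseteq[N]$ with $|T|\le\delta N$. Run the algorithm on a uniform codeword whose positions in $T$ are replaced by zeros. Fix its random choices so that it still succeeds with probability at least $2/3$.

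The codewords that produce a given run are those with prescribed values at the queried positions outside $T$. On this set, $c_j$ is uniform unless it is a linear combination of those positions on $C$. Since the success probability exceeds $1/2$, some run gives a set $S\subseteq[N]\setminus T$ with $|S|\le q$ and
\begin{equation}
c_j=\sum_{s\in S}c_s\quad\text{for all }c\in C.
\label{eqrec}
\end{equation}
This set is non-empty, as $g^j_j=1$. Repeat the argument with $T$ equal to the union of the sets found so far. We obtain $\ell=\lfloor\delta N/q\rfloor$ disjoint sets $S_{j,1},\dots,S_{j,\ell}$ that satisfy (\ref{eqrec}).

\underline{The sub-problems}: Let $\cG_j$ be the complete digraph on messages $x_{j,1},\dots,x_{j,\ell}$, where $x_{j,i}$ is held by the senders in $S_{j,i}$. If only $x_{j,i}$ varies, only the codewords of these senders change. So they must send at least $t$ bits in total. The sets are disjoint and uncoded transmission is possible, hence $\beta(\cG_j,\cP^j)=\ell$.

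\underline{The joint code}: Each sender $s$ broadcasts the sum $y_s$ of all the messages that it holds. By (\ref{eqrec}),
\[
\sum_{s=1}^N g^j_s\,y_s=\sum_{j'=1}^k\sum_{i=1}^{\ell}x_{j',i}\sum_{s\in S_{j',i}}g^j_s=\sum_{i=1}^{\ell}x_{j,i}.
\]
Every receiver of $\cG_j$ decodes from this sum. Thus $\beta(\cD,\cP)\le N$, while the separate rates add up to $k\ell$. The ratio is at least $\ell/2=N^{1-o(1)}$. \hfill$\square$

\end{document}
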